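\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\title{Optimality of Spectral Approximation in\\ Contrastive Representation Learning and Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contrastive representation learning (CRL) fits the pointwise mutual information (PMI) of two modalities by an inner product $f(x)^\top g(y)$ in $\R^D$. Recent work bounds the resulting error from above by the spectral tail of the PMI operator. This leaves open whether nonlinear encoders can do much better than spectral truncation. We prove converse theorems for arbitrary measurable encoders, with no restriction on norm, margin or precision. For data made of independent regular factors, the optimal excess contrastive risk equals the spectral tail up to constants that do not depend on $D$ or on the number of factors. Up to an explicit remainder, the same tail gives the logarithm of the ratio between the best retrieval error and the Bayes error. For independent copies of any pair with bounded PMI, the dimension needed per copy is exactly the rank of its centered PMI operator. For Gaussian data we find the sharp exponent of the retrieval error, which is attained by canonical correlation analysis. All the lower bounds come from a decomposition of the Gaussian measure into components of rank at most $D$, obtained from a Borsuk--Ulam theorem.
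\end{abstract}

\section{Introduction}

Contrastive representation learning (CRL) underlies many systems for multimodal learning and dense retrieval \citep{radford,karpukhin}. Two encoders map a query $x$ and an item $y$ into $\R^D$, and items are ranked by the score $s(x,y)=f(x)^\top g(y)$. The dimension $D$ fixes the cost of storing and searching the items. It also limits the scores that can be expressed, however large the encoders are.

The unrestricted minimizer of the contrastive risk is the pointwise mutual information (PMI), which is also optimal for retrieval \citep{li-consistency}. \citet{li-approx} regard the PMI as the kernel of an operator, with squared singular values $\lambda_1\ge\lambda_2\ge\cdots$. They show that truncating its singular value decomposition at rank $D$ gives
\begin{equation}\label{eq:known}
\cL(s)-\cL^*\lesssim\sum_{k>D}\lambda_k ,
\end{equation}
and they interpret this tail as the intrinsic difficulty of the approximation problem.

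That interpretation requires a converse, and the Eckart--Young theorem does not supply one. Truncation is optimal in $L_2$ of the product of the marginals. The excess contrastive risk is instead a KL divergence from the joint law, which can be nearly singular to that product. The retrieval error depends only on the order of the scores. Moreover, nonlinear encoders sometimes do far better than truncation: points on a circle separate any number of noiseless classes, and one real coordinate can store any number of discrete features. The upper bound has a limitation as well. Its constant is at least proportional to the largest density ratio, which is at least the exponential of the mutual information. We therefore ask:

\begin{center}
\fbox{\parbox{0.9\linewidth}{When two modalities share many features, can nonlinear encoders fit them into fewer dimensions than the spectrum of the PMI operator prescribes?}}
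\end{center}

We show that for independent noisy features they cannot. Our contributions are the following.
\begin{itemize}
\item For independent regular factors, we prove that the optimal excess contrastive risk is comparable to $\sum_{k>D}\lambda_k$ for every $D$ (Theorem~\ref{thm:risk}). Both constants are independent of the number of factors.
\item We prove the corresponding law for retrieval (Theorem~\ref{thm:retrieval}). Up to a remainder, the best retrieval error exceeds the Bayes error by a factor exponential in the spectral tail. This holds whichever loss is used for training.
\item We give the rank of the PMI operator an operational meaning (Theorem~\ref{thm:rank}). For independent copies of any pair with bounded PMI, it is the exact number of dimensions per copy that both criteria require.
\item For Gaussian data, we determine the logarithm of the optimal retrieval error up to $O(\sqrt{D\log D})$ and one dimension for a bias (Theorem~\ref{thm:gauss}). For general smooth latent-variable models, we show that the retrieval error decreases at most exponentially in $D$ (Theorem~\ref{thm:smooth}).
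\end{itemize}

\section{Related Work}

For the spectral contrastive loss of \citet{haochen}, the population problem is a least-squares factorization and the Eckart--Young theorem applies directly. Other losses induce other low-rank geometries \citep{ray}. The rank restriction on softmax models was identified by \citet{yang}, and \citet{ganea} gave a Frobenius-norm lower bound and a maximum-entropy description of it. The closest converse for the contrastive risk that we know is due to \citet{stuart}. For a particular kernel of rank four, they use a localized Eckart--Young argument to show that the KL error is bounded away from zero in dimension at most three. Theorem~\ref{thm:risk} gives the order of the error at every dimension, uniformly as the mutual information grows.

A second line of work studies the dimension needed for retrieval. \citet{weller} and \citet{bangachev} ask when a given relevance matrix can be realized exactly or with a margin. \citet{arvanitakis} construct sets of triplets on which low-dimensional embeddings have poor accuracy. Borsuk--Ulam arguments give lower bounds on sign-rank and its variants \citep{hatami,chornomaz,frick}, and distributional notions of dimension are studied by \citet{kamath}. Here we compare the average ranking error with the Bayes error of a noisy distribution, and express the gap through its PMI spectrum.

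Our main tool builds on the waist theorem of \citet{gromov}; see also \citet{memarian}. \citet{akopyan} extended that theorem to non-radial Gaussian measures and, for radial measures, to zero sets of odd maps. Using the stochastic localization of \citet{eldan}, \citet[Theorem~3.3]{klartag} decomposed the complex Gaussian measure into low-rank Gaussians centered on the zero set of a holomorphic map. Proposition~\ref{prop:loc} is a counterpart for continuous real maps, and its proof combines the ideas of Gromov and Klartag. The use of centerpoints inside a Borsuk--Ulam argument goes back to the center transversal theorem \citep{zivaljevic}.

\section{Problem Formulation}

\paragraph{Notations.}
A positive pair $(x,y)$ has law $P$ on a product of standard Borel spaces, with marginals $\mu$ and $\nu$. A negative item $y'\sim\nu$ is independent of $(x,y)$. We write $\ell=\log\frac{dP}{d(\mu\otimes\nu)}$ for the PMI. The symbols $Z,Z',Z''$ denote standard Gaussian vectors, independent of each other and of the variables already introduced, and $\Phi$ is the standard normal distribution function. The Euclidean norm is $|\cdot|$, and mutual information is $I(\cdot\,;\cdot)$. Throughout, $D\ge1$.

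\paragraph{Contrastive Risk and Retrieval Error.}
At temperature $\tau>0$, the two criteria are
\begin{align*}
\cL(s)&=\E_{(x,y)\sim P}\Big[\tau\log\E_{y'\sim\nu}\,e^{(s(x,y')-s(x,y))/\tau}\Big],\\
\cR(s)&=\Pp\{s(x,y)<s(x,y')\}+\tfrac12\Pp\{s(x,y)=s(x,y')\}.
\end{align*}
Thus $1-\cR$ is the AUC criterion of \citet{li-approx}. Adding a function of $x$ to $s$ changes neither quantity. The score $\tau\ell$ minimizes both \citep{li-consistency}, and we denote the minima by $\cL^*$ and $\cR^*$.

\paragraph{Representation Classes.}
Let $\cS_D$ consist of all scores $f(x)^\top g(y)$ with measurable $\R^D$-valued encoders. Let $\cS_D^+$ consist of all scores $f(x)^\top g(y)+b(y)$, where $b$ is a measurable item bias. Then
\[
\cS_D\subset\cS_D^+\subset\cS_{D+1}.
\]
A lower bound over $\cS_D$ applies to neural encoders of any size, and to cosine scores at any temperature.

\paragraph{The Centered PMI Operator.}
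Write
\begin{equation}\label{eq:svd}
\ell^\circ(x,y):=\ell(x,y)-\int\ell(x,\cdot)\,d\nu-\int\ell(\cdot,y)\,d\mu+\iint\ell\,d\mu\,d\nu=\sum_k\sigma_k\psi_k(x)\phi_k(y),
\end{equation}
where $\sigma_1\ge\sigma_2\ge\cdots>0$, and $\{\psi_k\}$ and $\{\phi_k\}$ are orthonormal systems of mean-zero functions in $L_2(\mu)$ and $L_2(\nu)$. The operator with kernel $\ell^\circ$ differs from that of \citet{li-approx} by rank at most two. We put
\[
\lambda_k=\sigma_k^2,\qquad\Lambda_D=\sum_{k>D}\lambda_k,\qquad\Lambda_0=\sum_{k\ge1}\lambda_k .
\]

\section{Approximation Analysis with Independent Factors}\label{sec:product}

In this section $x=(x_1,\dots,x_n)$ and $y=(y_1,\dots,y_n)$, and the pairs $(x_i,y_i)$ are independent. Since the encoders are arbitrary, the results are unchanged if each view is observed through an injective measurable map that mixes its factors.

Factor $i$ has marginals $\mu_i,\nu_i$ and PMI $\ell_i$, with centered decomposition $\ell_i^\circ=\sum_j\sigma_{ij}\psi_{ij}\phi_{ij}$. Mean-zero functions of different factors are orthogonal. Hence the singular triples in \eqref{eq:svd} are those of all the factors, listed together.

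\begin{assumption}[Regular factors]\label{ass:regular}
There is $B\ge1$ such that, for every $i$,
\[
|\ell_i|\le B,\qquad\sum_j|\psi_{ij}|\le B,\qquad\sum_j|\phi_{ij}|\le B .
\]
\end{assumption}

The assumption holds with $B=1/p_0$ for finite alphabets on which all joint probabilities are at least $p_0$. It also holds for copies of any pair whose PMI is bounded and has finite rank, such as the latent-class model of \citet{li-approx} with bounded PMI. It concerns one factor at a time, so the density ratio of $P$ may be exponential in $n$.

\paragraph{Approximation error analysis.}
Our first result is a two-sided form of \eqref{eq:known}.

\begin{theorem}[Spectral law for the contrastive risk]\label{thm:risk}
Under Assumption~\ref{ass:regular}, there are $c,C>0$ depending only on $B$ such that, for all $n$ and $D$,
\[
c\,\tau\Lambda_D\;\le\;\inf_{s\in\cS_D^+}\big[\cL(s)-\cL^*\big]\;\le\;C\,\tau\Lambda_D .
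\]
\end{theorem}

The same $D$ appears on both sides, and spectral truncation achieves the upper bound. For example, suppose the nonzero eigenvalues satisfy $\lambda_k\asymp k^{-\gamma}$ with $\gamma>1$, and there are at least $2D$ of them. Then the rate $D^{1-\gamma}$ of \citet{li-approx} cannot be improved.

\paragraph{Retrieval error analysis.}
Calibration inequalities bound the excess retrieval error from above by the excess contrastive risk. A converse for retrieval therefore needs its own proof. When the factors are many and informative, $\cR^*$ is exponentially small, so we compare errors by their ratio.

\begin{theorem}[Spectral law for retrieval]\label{thm:retrieval}
Let $r_D=\sqrt{\Lambda_0\log(D+2)}+\log(D+2)$. Under Assumption~\ref{ass:regular}, there are $c,C>0$ depending only on $B$ such that, for all $n$ and $D$,
\[
\inf_{s\in\cS_D}\log\frac{\cR(s)}{\cR^*}\ge c\Lambda_D-Cr_D,
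\qquad
\inf_{s\in\cS_D^+}\log\frac{\cR(s)}{\cR^*}\le C\Lambda_D+Cr_D .
\]
\end{theorem}

For identically distributed factors and $D=O(n)$, the remainder is $O(\sqrt{n\log n})$, while the tail can be of order $n$. This gives an exact threshold. It requires only a bounded PMI and allows infinite rank.

\begin{theorem}[The PMI rank is the dimension per factor]\label{thm:rank}
Let $P_0$ have bounded PMI, let $r\in\{1,2,\dots,\infty\}$ be the rank of its centered PMI operator, and let $P=P_0^{\otimes n}$.
\begin{enumerate}
\item If $r<\infty$, one score in $\cS_{rn+1}$ attains both $\cL^*$ and $\cR^*$.
\item For each $0<\delta<r$ there is $c>0$ such that, for all large $n$, every $s\in\cS_D$ with $D\le\delta n$ satisfies
\[
\cL(s)-\cL^*\ge c\tau n,\qquad\cR(s)\ge e^{cn}\,\cR^* .
\]
\end{enumerate}
\end{theorem}

Thus encoding many factors jointly saves no positive fraction of the dimension, even if an excess risk of $o(n)$ is tolerated. If $r=\infty$, no dimension linear in $n$ is sufficient. The proofs of the three theorems are in Appendix~\ref{app:product}.

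\begin{remark}[Noise is necessary]
The lower constant in Theorem~\ref{thm:risk} must depend on $B$. Let $x$ be uniform on $K\ge4$ classes. Let $y=x$ with probability $1-\delta$, and let $y$ be an independent uniform class otherwise. As $\delta\to0$ we have $\Lambda_2\to\infty$. Yet the two-dimensional score $\tau\delta^{-1/2}\cos(2\pi(x-y)/K)$ has excess risk tending to zero.
\end{remark}

\paragraph{The localization principle.}
Let $\mathcal K_n$ be the set of pairs $(t,\Sigma)$, where $t\in\R^n$ and $\Sigma$ is a symmetric matrix with $0\preceq\Sigma\preceq I$. We call a random element of $\mathcal K_n$ a \emph{$D$-localization} if
\[
\operatorname{rank}\Sigma\le D\ \text{ almost surely},\qquad t+\Sigma^{1/2}Z\sim N(0,I).
\]
It describes an observation that reveals a Gaussian vector in all but at most $D$ directions.

\begin{proposition}[Localization on a fiber]\label{prop:loc}
For every continuous $F:\mathcal K_n\to\R^D$, there is a $D$-localization for which $F(t,\Sigma)$ is almost surely constant. If $F(-t,\Sigma)=-F(t,\Sigma)$ on $\mathcal K_n$, the constant can be taken to be zero.
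\end{proposition}

The proof is in Appendix~\ref{app:loc}. For the contrastive risk, we take $F$ to be a conditional mean of the encoder. The revealed directions then give a perturbation of the joint law that changes the mean of the PMI and leaves the mean of the score unchanged. For retrieval, we take $F$ to be a centerpoint of the law of $g(y)-g(y')$. Exchanging the two items makes this map odd. Where it vanishes, every query vector misranks or ties the items with probability at least $1/(D+2)$.

\section{Sharp Retrieval Rates under Gaussian Latent Variables}\label{sec:gauss}

\subsection{Jointly Gaussian Data}

For Gaussian data the method gives the exact leading constant. In canonical coordinates, $(x_k,y_k)$, $k\le n$, are independent pairs of standard normal variables with correlations $1>\rho_1\ge\dots\ge\rho_n\ge0$. The centered PMI operator has singular values $\rho_k/(1-\rho_k^2)$ and singular functions $x_k,y_k$. For $D\le n$, canonical correlation analysis (CCA) gives the score
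\[
s_D^{\mathrm{CCA}}(x,y)=\sum_{k\le D}\frac{\rho_k}{1-\rho_k^2}\Big(x_ky_k-\frac{\rho_k}2y_k^2\Big)\in\cS_D^+ .
\]

\begin{theorem}[CCA has the optimal retrieval exponent]\label{thm:gauss}
For $D\le n$, define
\[
a_k=\frac{\rho_k}{\sqrt{2(1-\rho_k^2)}},\qquad R_D=\Big(\sum_{k\le D}a_k^2Z_k^2\Big)^{1/2},\qquad q_D=-\Phi^{-1}\Big(\frac1{D+2}\Big).
\]
Then
\begin{equation}\label{eq:gauss}
\cR(s_D^{\mathrm{CCA}})=\E\,\Phi(-R_D),\qquad\inf_{s\in\cS_D}\cR(s)\ge\tfrac12\,\E\,\Phi(-R_D-q_D).
\end{equation}
Consequently, with $E_D=\frac12\sum_{k\le D}\log(1+a_k^2)$ and an absolute constant $C$,
\[
\cR(s_D^{\mathrm{CCA}})\le e^{-E_D},\qquad\inf_{s\in\cS_D}\cR(s)\ge e^{-E_D-C\sqrt{D\log(D+2)}} .
\]
\end{theorem}

The lower bound does not involve $n$ or the discarded correlations. Suppose all correlations equal a fixed $\rho>0$ and $n$ is sufficiently large. Then the least dimension that achieves retrieval error $\delta\to0$ is
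\[
(1+o(1))\,\frac{2\log(1/\delta)}{\log\frac{2-\rho^2}{2-2\rho^2}} .
\]

\subsection{General Smooth Generative Models}

A similar bound holds when the observed features are dependent and the PMI has no usable form.

\begin{assumption}[Smooth latent model]\label{ass:smooth}
The views are conditionally independent given $z\sim N(0,I_n)$. There is $A=\operatorname{diag}(a_1,\dots,a_n)$ with $a_1\ge\dots\ge a_n\ge0$ such that the conditional laws $P_z$ of $y$ are mutually absolutely continuous and
\[
\int\Big(\frac{dP_t}{dP_z}\Big)^2dP_z\le e^{|A(t-z)|^2}\qquad\text{for all }t,z\in\R^n .
\]
\end{assumption}

For instance, let $y=G(z)+\sigma Z$, where $G$ is any $L$-Lipschitz generator. Then the assumption holds with $A=(L/\sigma)I$. The conditional law of the query is unrestricted.

\begin{theorem}[Retrieval error under a smooth latent model]\label{thm:smooth}
Under Assumption~\ref{ass:smooth}, for $D\le n$,
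\[
\inf_{s\in\cS_D}\cR(s)\ge\frac1{2(D+2)^2}\prod_{k\le D}(1+2a_k^2)^{-1/2}.
\]
\end{theorem}

For Lipschitz generators the product is $(1+2L^2/\sigma^2)^{-D/2}$. When $x=z$ and $G(z)=Lz$, Theorem~\ref{thm:gauss} gives error at most $(1+L^2/(2\sigma^2))^{-D/2}$ in dimension $D+1$. The exponent is therefore optimal up to a factor of two in $L/\sigma$. Both theorems are proved in Appendix~\ref{app:gauss}.

\section{Conclusion}

We have shown that, for independent regular factors, the spectral tail of the PMI operator gives the order of the best contrastive approximation error over all encoders. It also governs the loss in the retrieval exponent. The rank of the operator is the exact dimension needed per factor, and for Gaussian data the spectral representation has the optimal retrieval exponent.

Two questions remain open. We have proved the two-sided laws only for independent factors, and it would be useful to know how much dependence they allow. Also, the retrieval bounds in Theorems~\ref{thm:retrieval} and~\ref{thm:gauss} are informative only when the main term exceeds the square-root remainder. We do not know whether a remainder of that size is necessary.

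\begin{thebibliography}{99}\small
\bibitem[Akopyan and Karasev(2018)]{akopyan} A.~Akopyan and R.~Karasev. Gromov's waist of non-radial Gaussian measures and radial non-Gaussian measures. arXiv:1808.07350, 2018.
\bibitem[Arvanitakis et~al.(2026)]{arvanitakis} D.~Arvanitakis, V.~Chatziafratis, and Y.~Luo. Provable accuracy collapse in embedding-based representations under dimensionality mismatch. arXiv:2605.03346, 2026.
\bibitem[Bangachev et~al.(2026)]{bangachev} K.~Bangachev, G.~Bresler, J.~Kogan, and Y.~Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.
\bibitem[Chornomaz et~al.(2024)]{chornomaz} B.~Chornomaz, S.~Moran, and T.~Waknine. On reductions and representations of learning problems in Euclidean spaces. arXiv:2411.10784, 2024.
\bibitem[Eldan(2013)]{eldan} R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 23, 2013.
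\bibitem[Frick et~al.(2026)]{frick} F.~Frick, K.~Hosseini, and A.~Vasileuski. A $\mathbb Z_2$-topological framework for sign-rank lower bounds. arXiv:2604.01510, 2026.
\bibitem[Ganea et~al.(2019)]{ganea} O.-E. Ganea, S.~Gelly, G.~B\'ecigneul, and A.~Severyn. Breaking the softmax bottleneck via learnable monotonic pointwise non-linearities. In \emph{ICML}, 2019.
\bibitem[Gromov(2003)]{gromov} M.~Gromov. Isoperimetry of waists and concentration of maps. \emph{Geom. Funct. Anal.}, 13, 2003.
\bibitem[HaoChen et~al.(2021)]{haochen} J.~Z. HaoChen, C.~Wei, A.~Gaidon, and T.~Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. In \emph{NeurIPS}, 2021.
\bibitem[Hatami et~al.(2023)]{hatami} H.~Hatami, K.~Hosseini, and X.~Meng. A Borsuk--Ulam lower bound for sign-rank and its applications. In \emph{STOC}, 2023.
\bibitem[Kamath et~al.(2020)]{kamath} P.~Kamath, O.~Montasser, and N.~Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. In \emph{COLT}, 2020.
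\bibitem[Karpukhin et~al.(2020)]{karpukhin} V.~Karpukhin et~al. Dense passage retrieval for open-domain question answering. In \emph{EMNLP}, 2020.
\bibitem[Klartag(2017)]{klartag} B.~Klartag. Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets. arXiv:1702.02315, 2017.
\bibitem[Li et~al.(2026a)]{li-consistency} Y.~Li, X.~Wei, T.~Yang, and Y.~Ying. Statistical consistency and generalization of contrastive representation learning. arXiv:2605.02116, 2026.
\bibitem[Li et~al.(2026b)]{li-approx} Y.~Li, Z.~Zhang, Y.~Ying, and D.-X. Zhou. Approximation in contrastive representation learning. In \emph{NeurIPS}, 2026. arXiv:2610.15388.
\bibitem[Memarian(2009)]{memarian} Y.~Memarian. On Gromov's waist of the sphere theorem. arXiv:0911.3972, 2009.
\bibitem[Radford et~al.(2021)]{radford} A.~Radford et~al. Learning transferable visual models from natural language supervision. In \emph{ICML}, 2021.
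\bibitem[Rado(1946)]{rado} R.~Rado. A theorem on general measure. \emph{J. London Math. Soc.}, 21, 1946.
\bibitem[Ray et~al.(2026)]{ray} R.~Ray, S.~Dharod, B.~Var{\i}c{\i}, N.~M. Boffi, and P.~Ravikumar. Beyond eigenfunctions: Divergence principal functions for representation learning. arXiv:2612.05914, 2026.
\bibitem[Stuart and Wolf(2026)]{stuart} A.~Stuart and F.~Wolf. Expressivity in multimodal contrastive learning. arXiv:2608.17203, 2026.
\bibitem[Weller et~al.(2025)]{weller} O.~Weller, M.~Boratko, I.~Naim, and J.~Lee. On the theoretical limitations of embedding-based retrieval. arXiv:2508.21038, 2025.
\bibitem[Yang et~al.(2018)]{yang} Z.~Yang, Z.~Dai, R.~Salakhutdinov, and W.~W. Cohen. Breaking the softmax bottleneck: A high-rank RNN language model. In \emph{ICLR}, 2018.
\bibitem[\v{Z}ivaljevi\'c and Vre\'cica(1990)]{zivaljevic} R.~\v{Z}ivaljevi\'c and S.~Vre\'cica. An extension of the ham sandwich theorem. \emph{Bull. London Math. Soc.}, 22, 1990.
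\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:loc}}\label{app:loc}

We begin with a Borsuk--Ulam lemma for binary trees. Its first part is due to \citet{gromov}, and the odd variant appears in the proof of Theorem~4.1 of \citet{akopyan}. We include a proof in the form we need.

Index the nodes of the complete binary tree of depth $m$ by words in $\{+,-\}$. A \emph{labeling} assigns a point $p_v$ of the unit sphere $\mathbb S^D\subset\R^{D+1}$ to every non-root node, so that $p_{v-}=-p_{v+}$ for each internal node $v$. For a leaf $\omega$, let $p[\omega]\in(\mathbb S^D)^m$ list the labels on the path to $\omega$.

\begin{lemma}\label{lem:tree}
For every continuous $H:(\mathbb S^D)^m\to\R^D$, some labeling makes $H(p[\omega])$ independent of $\omega$. If $H$ changes sign when all its arguments are negated, some labeling makes $H(p[\omega])=0$ for every $\omega$.
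\end{lemma}

\begin{proof}
We use the following standard fact. Let a finite group act smoothly and freely on a closed manifold, and linearly on a vector space of the same dimension. Suppose the zeros of one smooth equivariant map are nondegenerate and form a single orbit. Then every continuous equivariant map has a zero. Indeed, these maps are the sections of a vector bundle over the quotient, and the hypothesis says that its top Stiefel--Whitney number is nonzero.

The labelings form a manifold $M\cong(\mathbb S^D)^{2^m-1}$. The automorphism group $\Gamma$ of the rooted tree has order $2^{2^m-1}$ and acts on $M$ by permuting nodes. The action is free, because a nontrivial automorphism exchanges some pair of siblings, and siblings have opposite labels. Let $U$ be the space of $\R^D$-valued functions on the leaves, and let $U_0$ be its quotient by the constants. Then $\dim U_0=\dim M$, and $\Psi(p)=(H(p[\omega]))_\omega$ is equivariant.

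Let $\pi:\R^{D+1}\to\R^D$ delete the last coordinate, and define $\Psi_0$ in the same way from $H_0(p_1,\dots,p_m)=\sum_j\pi p_j$. Then
\[
\Psi_0(p)=\sum_{v\text{ internal}}h_v\,\pi p_{v+},
\]
where the Haar function $h_v$ equals $\pm1$ on the leaves below $v\pm$ and vanishes elsewhere. The Haar functions and the constant function form a basis of the real functions on the leaves. Hence $\Psi_0$ vanishes in $U_0$ exactly when every $p_{v+}$ is a pole. These $2^{2^m-1}$ zeros are nondegenerate, and by freeness they form one orbit. So $\Psi$ has a zero in $U_0$, which is the first claim.

For the second claim, use the manifold $\mathbb S^D\times M$, the target $U$, and the group $\mathbb Z_2\times\Gamma$. Here $\Gamma$ fixes the new coordinate $p_\emptyset$, while the generator of $\mathbb Z_2$ negates $p_\emptyset$, all labels, and $U$. The action on the manifold is free, and both dimensions equal $D2^m$. The equivariant map $\pi p_\emptyset+\Psi_0(p)$ has $2^{2^m}$ nondegenerate zeros, which form one orbit. When $H$ is odd, the map $(p_\emptyset,p)\mapsto\Psi(p)$ is also equivariant, so it has a zero.
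\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:loc}]
If $n\le D$, take $(t,\Sigma)=(0,I)$. Assume $n>D$. Replacing $F$ by $F/(1+|F|)$, we may suppose that $F$ is bounded.

Fix an integer $k\ge1$. List all subsets of $\{1,\dots,n\}$ of size $D+1$, and repeat the list $k^4$ times to obtain $J_1,\dots,J_m$. Given $(p_1,\dots,p_m)\in(\mathbb S^D)^m$, let $e_j\in\R^n$ be the unit vector obtained by placing $p_j$ in the coordinates $J_j$. Starting from $(t_0,\Sigma_0)=(0,I)$, define
\[
v_j=k^{-1}\Sigma_{j-1}e_j,\qquad t_j=t_{j-1}+v_j,\qquad\Sigma_j=\Sigma_{j-1}-v_jv_j^\top .
\]
By induction, $v_jv_j^\top\preceq\Sigma_{j-1}^2\preceq\Sigma_{j-1}$, so $0\preceq\Sigma_j\preceq\Sigma_{j-1}\preceq I$. In particular,
\begin{equation}\label{eq:budget}
\sum_jv_jv_j^\top\preceq I,\qquad\sum_j|v_j|^2\le n .
\end{equation}
In some repetition of the list, the terms $|v_j|^2$ sum to at most $n/k^4$. For each $j$ in that repetition,
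\[
e_j^\top\Sigma_me_j\le e_j^\top\Sigma_{j-1}e_j\le k|v_j|\le\sqrt n/k .
\]
Every principal submatrix of $\Sigma_m$ of order $D+1$ thus has an eigenvalue at most $\sqrt n/k$. Its other eigenvalues lie in $[0,1]$, so its determinant is at most $\sqrt n/k$.

Apply Lemma~\ref{lem:tree} to $H(p_1,\dots,p_m)=F(t_m,\Sigma_m)$. Negating all the $p_j$ negates $t_m$ and preserves $\Sigma_m$, so $H$ is odd when $F$ is odd in $t$. Now run the recursion along the path to a uniformly random leaf. Then $F(t_m,\Sigma_m)$ equals a constant $c_k$, which is zero in the odd case. Given the first $j-1$ steps, $v_j$ is a fixed vector multiplied by a uniform sign. Hence $\E|t_m|^2\le n$.

Fix $\xi\in\R^n$ with $|\xi|\le k$. Put $u_j=|\xi^\top v_j|\le|\xi|/k$ and $M_j=\exp(\mathrm i\,\xi^\top t_j-\frac12\xi^\top\Sigma_j\xi)$. Then $|M_j|\le1$, and
\[
\E[M_j\mid\text{first }j-1\text{ steps}]=M_{j-1}\,e^{u_j^2/2}\cos u_j .
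\]
Since $|e^{u^2/2}\cos u-1|\le u^4$ on $[0,1]$, \eqref{eq:budget} gives
\begin{equation}\label{eq:char}
\big|\E M_m-e^{-|\xi|^2/2}\big|\le\E\sum_ju_j^4\le|\xi|^4/k^2 .
\end{equation}

The laws of $(t_m,\Sigma_m)$ are tight as $k\to\infty$. Pass to a subsequence along which they converge weakly, to the law of $(t,\Sigma)$ say, and $c_k$ converges to some $c$. By continuity, $F(t,\Sigma)=c$ and all principal minors of $\Sigma$ of order $D+1$ vanish almost surely. As $\Sigma\succeq0$, its rank is at most $D$. Finally, \eqref{eq:char} shows that $t+\Sigma^{1/2}Z$ has the characteristic function of $N(0,I)$.
\end{proof}

\section{Consequences of the Localization Principle}

Let $\chi(u)=2\Phi(u)-1$. This function is odd, increasing, and concave on $[0,\infty)$. For $v>0$, the sign of an $N(u,v)$ variable has mean $\chi(u/\sqrt v)$. We apply $\chi$ and $\sgn$ to vectors coordinatewise.

\begin{lemma}\label{lem:moments}
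Let $(t,\Sigma)$ be a $D$-localization, put $d_k=1-\E\Sigma_{kk}$, and let $a_1\ge\dots\ge a_n\ge0$. Then
\[
\E t_k^2=d_k,\qquad\E\chi(t_k)^2\ge d_k/16,\qquad\sum_ka_k^2d_k\ge\sum_{k>D}a_k^2 .
\]
\end{lemma}

\begin{proof}
The second and fourth moments of a standard normal variable give
\[
1=\E[t_k^2+\Sigma_{kk}],\qquad3=\E[t_k^4+6t_k^2\Sigma_{kk}+3\Sigma_{kk}^2].
\]
Hence $\E t_k^2=d_k$ and $\E t_k^4\le3\E(1-\Sigma_{kk}^2)\le6d_k$. By Cauchy--Schwarz,
\[
d_k^2\le\E\frac{t_k^2}{1+t_k^2}\;\E(t_k^2+t_k^4)\le7d_k\,\E\frac{t_k^2}{1+t_k^2}.
\]
Since $|\chi(u)|\ge\frac23\min\{|u|,1\}$, we get $\E\chi(t_k)^2\ge4d_k/63\ge d_k/16$. The last claim holds because $0\le d_k\le1$ and $\sum_k(1-d_k)=\E\tr\Sigma\le D$.
\end{proof}

The next lemma is used for the contrastive risk.

\begin{lemma}\label{lem:coupling}
Let $1\ge a_1\ge\dots\ge a_n\ge0$ and $G:\{\pm1\}^n\to\R^D$. There is a coupling $(\eps,\eps')$ of two uniform sign vectors such that $\E[G(\eps')\mid\eps]=\E G(\eps')$ and
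\[
\sum_ka_k\,\E\eps_k\eps_k'-I(\eps;\eps')\ge\frac1{46^2}\sum_{k>D}a_k^2 .
\]
\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:loc} to the continuous map $F(t,\Sigma)=\E_Z\,G\big(\sgn(t+(I+\Sigma)^{1/2}Z)\big)$. With $A=\operatorname{diag}(a_k)$ and $\kappa=1/46$, define
\[
\eps'=\sgn\big(t+(I+\Sigma)^{1/2}Z\big),\qquad
Y=\kappa A(t+\Sigma^{1/2}Z')+(I-\kappa^2A^2)^{1/2}Z'',\qquad\eps=\sgn Y .
\]
Both sign vectors are uniform, and they are conditionally independent given $(t,\Sigma)$. Since $F(t,\Sigma)$ is constant, so is $\E[G(\eps')\mid\eps]$.

Put $S=\sum_ka_k^2d_k$ and $M=\kappa^2A(I-\Sigma)A$. The vector $Y$ is standard Gaussian, and its conditional law is $N(\kappa At,I-M)$. We have $\E|\kappa At|^2=\E\tr M=\kappa^2S$ and $0\preceq M\preceq I/2$. Data processing and the formula for the Gaussian KL divergence give
\[
I(\eps;\eps')\le I(Y;t,\Sigma)=-\tfrac12\E\log\det(I-M)\le\E\tr M=\kappa^2S .
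\]
The conditional means of $\eps_k$ and $\eps_k'$ both have the sign of $t_k$. By monotonicity and concavity of $\chi$, and by Lemma~\ref{lem:moments},
\[
\E\eps_k\eps_k'\ge\E\big[\chi(\kappa a_kt_k)\,\chi(t_k/\sqrt2)\big]\ge\frac{\kappa a_k}{\sqrt2}\,\E\chi(t_k)^2\ge\frac{\kappa a_kd_k}{23}.
\]
The quantity in the statement is therefore at least $(\kappa/23-\kappa^2)S=S/46^2$. The last claim of Lemma~\ref{lem:moments} finishes the proof.
\end{proof}

The last lemma is used for retrieval.

\begin{lemma}\label{lem:center}
Let $(\Pi_t)_{t\in\R^n}$ be Borel probability measures on $\R^D$ that depend continuously on $t$ in total variation. Suppose $\Pi_{-t}$ is the image of $\Pi_t$ under $\zeta\mapsto-\zeta$. Then there is a $D$-localization, with $t$ symmetric in law, such that almost surely
\[
\Pi_t\{\zeta:v^\top\zeta\le0\}\ge\frac1{D+2}\qquad\text{for all }v\in\R^D .
\]
\end{lemma}

\begin{proof}
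Let $C_t$ be the set of points $\zeta$ such that every closed half-space containing $\zeta$ has $\Pi_t$-mass at least $1/(D+2)$. This set is convex, because a half-space containing a convex combination of points contains one of them. Also $C_{-t}=-C_t$.

The centerpoint theorem \citep{rado} states that, for every Borel probability measure on $\R^D$, there is a point such that all closed half-spaces containing it have mass at least $1/(D+1)$. By continuity in total variation, a centerpoint of $\Pi_t$ belongs to $C_{t'}$ for all $t'$ near $t$. A partition of unity therefore gives a continuous $F_0$ with $F_0(t)\in C_t$ for all $t$.

The odd map $F(t)=\frac12(F_0(t)-F_0(-t))$ also satisfies $F(t)\in C_t$. Proposition~\ref{prop:loc} gives a $D$-localization with $F(t)=0$, and hence $0\in C_t$. Multiplying $t$ by an independent uniform sign preserves these properties and makes its law symmetric.
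\end{proof}

\section{Proofs in Section~\ref{sec:product}}\label{app:product}

To cover infinite rank, we prove the lower bounds for a selection of singular triples.

\begin{proposition}\label{prop:lower}
Suppose $|\ell_i|\le B$ for all $i$, where $B\ge1$. Let $\cA$ be a nonempty finite set of indices $(i,j)$ such that, for every $i$,
\[
\sum_{j:(i,j)\in\cA}|\psi_{ij}|\le B,\qquad\sum_{j:(i,j)\in\cA}|\phi_{ij}|\le B .
\]
Let $\Lambda$ be the sum of the numbers $\sigma_{ij}^2$, $(i,j)\in\cA$, after the $D$ largest are removed. Put $\theta=e^{-8B}/(2B)$ and $V=\sum_i\|\ell_i\|_\infty^2$. Then
\begin{align}
\cL(s)-\cL^*&\ge\tau\theta^4\Lambda/46^2&&\text{for all }s\in\cS_D^+,\label{eq:lowL}\\
\log\frac{\cR(s)}{\cR^*}&\ge\frac{\theta^4\Lambda}{256}-\sqrt{8V\log(2D+4)}-\log(2D+4)&&\text{for all }s\in\cS_D.\label{eq:lowR}
\end{align}
\end{proposition}

In the proof of this proposition, sums and maxima over $j$ or $(i,j)$ are restricted to $\cA$. Note that $\sigma_{ij}\le\|\ell_i\|_\infty\le B$.

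\subsection{Reduction to Product Measures}

\begin{lemma}\label{lem:split}
Let $\mu_0,m_0$ be probability measures, and let $Q$ be a probability measure with density $q\in[e^{-2B},e^{2B}]$ with respect to $\mu_0\otimes m_0$. Then $Q=\E_w[\mu_w\otimes m_w]$ for probability measures satisfying $\mu_w\ge\theta B\mu_0$ and $m_w\ge\theta Bm_0$. Any symmetry of the second variable that preserves $m_0$ and $q$ also preserves every $m_w$.
\end{lemma}

\begin{proof}
Let $q_1,q_2\in[e^{-2B},e^{2B}]$ be the marginal densities, and put $\eta=e^{-6B}/2$. Draw $w\sim q_1\mu_0$ and define
\[
\mu_w=(1-\eta)\delta_w+\eta\,q_1\mu_0,\qquad m_w=\frac{q(w,\cdot)/q_1(w)-\eta\,q_2}{1-\eta}\,m_0 .
\]
Both have total mass one, and $\mu_w\ge\frac12e^{-8B}\mu_0$ and $m_w\ge\frac12e^{-4B}m_0$. Since $\E_wm_w=q_2m_0$, the mixture has density $(q-\eta q_1q_2)+\eta q_1q_2=q$. The claim about symmetries follows from the formula for $m_w$.
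\end{proof}

We will apply the lemma independently to each factor. This produces product measures $\mu_w=\bigotimes_i\mu_{w,i}$ with $\mu_{w,i}\ge\theta B\mu_i$. For $\eps\in\{\pm1\}^\cA$, define
\begin{equation}\label{eq:tilt}
\mu_w^\eps=\bigotimes_i\Big(\mu_{w,i}+\theta\sum_j\eps_{ij}\psi_{ij}\,\mu_i\Big).
\end{equation}
These are probability measures bounded by $2^n\mu_w$. Their average over uniform $\eps$ is $\mu_w$, and orthonormality gives
\begin{equation}\label{eq:tiltmean}
\int\psi_{ij}\,d\mu_w^\eps=\int\psi_{ij}\,d\mu_w+\theta\eps_{ij}.
\end{equation}

\subsection{The Lower Bound on the Contrastive Risk}

\begin{proof}[Proof of \eqref{eq:lowL}]
Let $s=f^\top g+b$. We may assume $\cL(s)<\infty$. Define
\[
\tilde s(x,y)=s(x,y)/\tau-\log\int e^{s(x,\cdot)/\tau}d\nu,\qquad U=\tilde s-\ell .
\]
Then $\E_Pe^U=1$ and $\cL(s)-\cL^*=-\tau\E_PU$. In particular, $U\in L_1(P)$. Lemma~\ref{lem:split}, applied to each factor, gives $P=\E_w[\mu_w\otimes\nu_w]$. By concavity of the logarithm,
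\begin{equation}\label{eq:gap}
\frac{\cL(s)-\cL^*}\tau\ge\E_wJ_w,\qquad J_w:=\log\iint e^U\,d\mu_w\,d\nu_w-\iint U\,d\mu_w\,d\nu_w .
\end{equation}
Fix $w$ for which $U$ and $e^U$ are integrable; this holds for almost every $w$. Define $\nu_w^{\eps'}$ as in \eqref{eq:tilt}, using $\phi_{ij}$ and $\nu_i$. For an integrable kernel $K$, write
\[
\bar K(\eps,\eps')=\iint K\,d\mu_w^{-\eps}\,d\nu_w^{\eps'} .
\]
Let $\E_0$ denote expectation over independent uniform $\eps,\eps'$. Let $\E_\pi$ denote expectation under any coupling $\pi$ with uniform marginals. Jensen's inequality and the Gibbs variational inequality give
\begin{equation}\label{eq:DV}
J_w\ge\log\E_0e^{\bar U}-\E_0\bar U\ge\E_\pi\bar U-\E_0\bar U-I_\pi(\eps;\eps').
\end{equation}

Call a function \emph{additive} if it is a function of $\eps$ plus a function of $\eps'$. Additive functions have the same mean under $\E_\pi$ and $\E_0$. Since $\ell=\sum_i\ell_i$ and $\iint\ell_i\psi_{ij}\phi_{ik}\,d\mu_i\,d\nu_i=\sigma_{ij}\delta_{jk}$,
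\[
\bar\ell=-\theta^2\sum_{i,j}\sigma_{ij}\eps_{ij}\eps'_{ij}+\text{additive}.
\]
Next, choose $x_0,y_0$ for which $\tilde s(x_0,\cdot)$ and $\tilde s(\cdot,y_0)$ are integrable. Then the kernel
\[
K(x,y)=\tilde s(x,y)-\tilde s(x,y_0)-\tilde s(x_0,y)+\tilde s(x_0,y_0)=\tau^{-1}(f(x)-f(x_0))^\top(g(y)-g(y_0))
\]
is integrable. Almost all of its sections $K(x,\cdot)$ lie in a single subspace of $L_1(\nu_w)$ of dimension at most $D$. The rows of the matrix $\bar K$ lie in a linear image of that subspace. Hence $\bar K(\eps,\eps')=H(\eps)^\top G(\eps')$ for some $\R^D$-valued $H$ and $G$, and
\[
\bar U=H(\eps)^\top G(\eps')+\theta^2\sum_{i,j}\sigma_{ij}\eps_{ij}\eps'_{ij}+\text{additive}.
\]
Take $\pi$ from Lemma~\ref{lem:coupling}, with this $G$ and the weights $\theta^2\sigma_{ij}\le1$ in decreasing order. The first term then has the same mean under $\E_\pi$ and $\E_0$. So \eqref{eq:DV} gives $J_w\ge\theta^4\Lambda/46^2$, and \eqref{eq:gap} completes the proof.
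\end{proof}

\subsection{The Lower Bound on the Retrieval Error}

Define a probability measure on triples $(x,y,y')$, with normalizing constant $\beta$, by
\[
dQ=\beta^{-1}e^{(\ell(x,y)+\ell(x,y'))/2}\,d\mu(x)\,d\nu(y)\,d\nu(y').
\]
It is a product $\bigotimes_iQ_i$. Each $Q_i$ is invariant under $y_i\leftrightarrow y_i'$ and has density in $[e^{-2B},e^{2B}]$ with respect to $\mu_i\otimes\nu_i^{\otimes2}$. Put
\[
\Delta=\sum_i\Delta_i,\qquad\Delta_i=\tfrac12\big(\ell_i(x_i,y_i)-\ell_i(x_i,y_i')\big).
\]
The true law of $(x,y,y')$ is $\beta e^\Delta Q$. Averaging over the exchange of $y$ and $y'$ shows that $\cR^*=\frac\beta2\E_Qe^{-|\Delta|}$. Under $Q$ the $\Delta_i$ are independent and symmetric, so $\E_Q\Delta^2\le V$. By Jensen's inequality,
\begin{equation}\label{eq:bayes}
\tfrac12\beta e^{-\sqrt V}\le\cR^*\le\tfrac12\beta .
\end{equation}

\begin{proof}[Proof of \eqref{eq:lowR}]
Let $s=f^\top g$ and $H_x=\{(y,y'):f(x)^\top(g(y)-g(y'))\le0\}$. Apply Lemma~\ref{lem:split} to each $Q_i$ with $m_0=\nu_i^{\otimes2}$. This gives $Q=\E_w[\mu_w\otimes m_w]$, where each $m_{w,i}$ is invariant under the exchange. Therefore
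\begin{equation}\label{eq:Rw}
\cR(s)\ge\frac\beta2\,\E_w\int\Big(\int_{H_x}e^\Delta\,dm_w\Big)d\mu_w(x).
\end{equation}
We bound the double integral for almost every fixed $w$.

\emph{A family of perturbations.} For $u\in[-1,1]^\cA$, let $m^u=\bigotimes_i(1+k_i)\,m_{w,i}$, where
\[
k_i=\frac{\theta^3}8\sum_j\sigma_{ij}u_{ij}\big(\phi_{ij}(y_i)-\phi_{ij}(y_i')\big)\,\frac{d\nu_i^{\otimes2}}{dm_{w,i}} .
\]
Each $k_i$ has mean zero under $m_{w,i}$. Since the density in its definition is at most $1/(\theta B)$,
\[
\|k_i\|_\infty\le\frac{\theta^2}4\max_j\sigma_{ij}|u_{ij}|\le\frac14\min\{1,\|\ell_i\|_\infty\}.
\]
So $m^u$ is a probability measure. Bounding the KL divergence of each factor by its $\chi^2$ divergence gives
\begin{equation}\label{eq:KLu}
\mathrm{KL}(m^u\|m_w)\le\sum_i\|k_i\|_\infty^2\le\frac{\theta^4}{16}\sum_{i,j}\sigma_{ij}^2u_{ij}^2 .
\end{equation}
We have $\int\Delta_i\,dm_{w,i}=0$ by symmetry. Also $\int\ell_i(x_i,\cdot)\phi_{ij}\,d\nu_i=\sigma_{ij}\psi_{ij}(x_i)+b_{ij}$ for constants $b_{ij}$. Hence
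\begin{equation}\label{eq:meanDelta}
\int\Delta\,dm^u=\frac{\theta^3}8\sum_{i,j}\sigma_{ij}u_{ij}\big(\sigma_{ij}\psi_{ij}(x_i)+b_{ij}\big).
\end{equation}

\emph{Localization.} Let $\Pi_t$ be the law of $g(y)-g(y')$ under $m^{\chi(t)}$, for $t\in\R^\cA$. This family is continuous in total variation, and exchanging $y$ and $y'$ maps $m^u$ to $m^{-u}$. Take $(t,\Sigma)$ from Lemma~\ref{lem:center} and set $u=\chi(t)$. Then $\E u=0$, and almost surely $m^u(H_x)\ge1/(D+2)$ for every $x$.

Fix such a $u$ and any $x$, and put $W=\Delta-\log(dm^u/dm_w)$. Under $m^u$, this is a sum of independent terms bounded in absolute value by $2\|\ell_i\|_\infty$. Its mean is
\[
\bar W(x,u)=\int\Delta\,dm^u-\mathrm{KL}(m^u\|m_w).
\]
Let $\gamma=\sqrt{8V\log(2D+4)}$. Hoeffding's inequality gives $m^u\{W<\bar W-\gamma\}\le1/(2D+4)$. Consequently,
\begin{equation}\label{eq:pointwise}
\int_{H_x}e^\Delta\,dm_w=\int_{H_x}e^W\,dm^u\ge\frac{e^{\bar W(x,u)-\gamma}}{2D+4}.
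\end{equation}

\emph{Coupling the query with the perturbation.} Set $\eps=\sgn(t+\Sigma^{1/2}Z)$ and, given $(t,\Sigma,Z)$, draw $x\sim\mu_w^\eps$. Since $\eps$ is uniform, $x$ has law $\mu_w$. The diagonal entries of $\Sigma$ are at most one, so $\E u_{ij}\eps_{ij}\ge\E u_{ij}^2$. Combining this with $\E u=0$, \eqref{eq:tiltmean}, \eqref{eq:KLu}, \eqref{eq:meanDelta} and Lemma~\ref{lem:moments}, we obtain
\[
\E\bar W(x,u)\ge\Big(\frac{\theta^4}8-\frac{\theta^4}{16}\Big)\sum_{i,j}\sigma_{ij}^2\,\E u_{ij}^2\ge\frac{\theta^4\Lambda}{256}.
\]
Take expectations in \eqref{eq:pointwise} and apply Jensen's inequality. The double integral in \eqref{eq:Rw} is then at least $e^{\theta^4\Lambda/256-\gamma}/(2D+4)$. The upper bound in \eqref{eq:bayes} now gives \eqref{eq:lowR}.
\end{proof}

\subsection{Proofs of the Theorems}

\begin{proof}[Proof of Theorems~\ref{thm:risk} and~\ref{thm:retrieval}]
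We first compare $V$ with $\Lambda_0$. The expression $\ell_i(x,y)+\ell_i(x',y')-\ell_i(x,y')-\ell_i(x',y)$ is unchanged when $\ell_i$ is replaced by $\ell_i^\circ$. Hence the two functions
\[
e^{\ell_i(x,y)}e^{\ell_i(x',y')}\qquad\text{and}\qquad e^{\ell_i(x,y')}e^{\ell_i(x',y)}
\]
agree within a factor $e^{4\|\ell_i^\circ\|_\infty}$. Their integrals over $(x',y')\sim\mu_i\otimes\nu_i$ are $e^{\ell_i(x,y)}$ and $1$. Thus $\|\ell_i\|_\infty\le4\|\ell_i^\circ\|_\infty\le4B^2\max_j\sigma_{ij}$, and
\[
V\le16B^4\Lambda_0 .
\]
If $\Lambda_0=0$, the views are independent and both theorems are immediate. Otherwise, let $\cA$ be the set of all indices. It is finite, because $\sum_j\psi_{ij}^2\le B^2$ bounds the rank of each factor by $B^2$. Proposition~\ref{prop:lower} gives both lower bounds.

For the upper bounds, take
\[
s_D(x,y)=\tau\sum_{k\le D}\sigma_k\psi_k(x)\phi_k(y)+\tau\int\ell(\cdot,y)\,d\mu\ \in\cS_D^+ .
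\]
Up to a function of $x$, we have $s_D/\tau=\ell-h$. Here $h=\sum_ih_i$, and $h_i(x_i,y_i)$ is the sum of the discarded singular components of factor $i$. Assumption~\ref{ass:regular} gives $\sum_i\|h_i\|_\infty^2\le B^4\Lambda_D$. Given $x$, the $h_i$ are independent under $P$. Hoeffding's lemma therefore yields
\[
\cL(s_D)-\cL^*=\tau\,\E_x\Big[\log\E_P[e^{-h}\mid x]+\E_P[h\mid x]\Big]\le\frac\tau2B^4\Lambda_D .
\]
For retrieval, Markov's inequality gives
\[
\cR(s_D)\le\E\,e^{(s_D(x,y')-s_D(x,y))/(2\tau)}=\beta\prod_i\E_{Q_i}e^{(h_i(x_i,y_i)-h_i(x_i,y_i'))/2}\le\beta e^{B^4\Lambda_D/2}.
\]
The last step holds because each exponent is symmetric and bounded by $\|h_i\|_\infty$. By \eqref{eq:bayes},
\[
\log\frac{\cR(s_D)}{\cR^*}\le\frac12B^4\Lambda_D+\sqrt V+\log2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
If $r<\infty$, the score $s_{rn}\in\cS_{rn+1}$ equals $\tau\ell$ up to a function of $x$. This proves the first part.

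For the second part, choose an integer $k$ with $\delta<k\le r$. Let $\ell_0$ be the PMI of $P_0$, and let $\sigma>0$ be the $k$-th singular value of $\ell_0^\circ$. The singular value equations show that the first $k$ singular functions on each side are bounded by $\|\ell_0^\circ\|_\infty/\sigma$. Let $\cA$ contain the first $k$ triples of every factor. Proposition~\ref{prop:lower} applies with a constant $B$ independent of $n$, and
\[
\Lambda\ge(k-\delta)\sigma^2n,\qquad V\le B^2n .
\]
The remainder in \eqref{eq:lowR} is $O(\sqrt{n\log n})$, so both claims hold for large $n$.
\end{proof}

\section{Proofs in Section~\ref{sec:gauss}}\label{app:gauss}

We use the following comparison in both proofs. Let $A=\operatorname{diag}(a_k)$ with $a_1\ge\dots\ge a_n\ge0$, and let $0\preceq\Sigma\preceq I$ have rank at most $D$. Since $A\Sigma A\preceq A^2$, the $k$-th eigenvalue of $A\Sigma A$ is at most $a_k^2$, and it vanishes for $k>D$. Hence
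\begin{equation}\label{eq:dominate}
|A\Sigma^{1/2}Z|^2\ \text{ is stochastically dominated by }\ \sum_{k\le D}a_k^2Z_k^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Put $\bar y=y+y'$, and define
\[
X_k=\frac{x_k-\rho_k\bar y_k/2}{\sqrt{1-\rho_k^2/2}},\qquad
\xi_k=\frac{y_k-y_k'}2\sqrt{\frac{2-\rho_k^2}{1-\rho_k^2}} .
\]
The Gaussian vector $(X,\xi)$ is uncorrelated with $\bar y$. Also $\E X_k^2=1$, $\E X_k\xi_k=a_k$ and $\E\xi_k^2=1+a_k^2$. Therefore $\xi=AX+N$, where $X$ and $N$ are standard Gaussian and $X,N,\bar y$ are independent. Direct substitution gives
\[
s_D^{\mathrm{CCA}}(x,y)-s_D^{\mathrm{CCA}}(x,y')=2\sum_{k\le D}a_kX_k(a_kX_k+N_k).
\]
Conditioning on $X$ proves the equality in \eqref{eq:gauss}.

Now let $s=f^\top g$, and condition on $\bar y$. Then $x$ is a function of $X$, and $g(y)-g(y')=G(\xi)$ for an odd measurable map $G$. Let $\Pi_t$ be the law of $G(At+N)$. Take $(t,\Sigma)$ from Lemma~\ref{lem:center}, and realize $X$ as $t+\Sigma^{1/2}Z$. The set $H=\{\xi:f(x)^\top G(\xi)\le0\}$ has mass at least $\Phi(-q_D)$ under $N(At,I)$. By the Neyman--Pearson lemma, its mass under $N(AX,I)$ is at least
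\[
\Phi\big(-q_D-|A(X-t)|\big)=\Phi\big(-q_D-|A\Sigma^{1/2}Z|\big).
\]
Since $\cR(s)\ge\frac12\Pp\{\xi\in H\}$, taking expectations and using \eqref{eq:dominate} proves the inequality in \eqref{eq:gauss}.

For the exponents, note that $\E e^{-R_D^2/2}=e^{-E_D}$ and
\[
(2\pi)^{-1/2}e^{-(u+1)^2/2}\le\Phi(-u)\le e^{-u^2/2}\qquad(u\ge0).
\]
The right inequality bounds $\cR(s_D^{\mathrm{CCA}})$, and it shows that $q_D\le\sqrt{2\log(D+2)}$. Under the probability measure obtained by reweighting with $e^{E_D-R_D^2/2}$, the mean of $R_D^2$ is $\sum_{k\le D}a_k^2/(1+a_k^2)\le D$. The left inequality and Jensen's inequality under this measure give
\[
\E\,\Phi(-R_D-q_D)\ge(2\pi)^{-1/2}\exp\Big(-E_D-(q_D+1)\sqrt D-\tfrac12(q_D+1)^2\Big).
\]
This completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Let $z$ and $z'$ be the latent variables of $y$ and $y'$. The vectors $\bar z=(z+z')/\sqrt2$ and $X=(z-z')/\sqrt2$ are independent and standard Gaussian. Condition on $\bar z$, and define
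\[
M_t=P_{(\bar z+t)/\sqrt2}\otimes P_{(\bar z-t)/\sqrt2}.
\]
Given $X$ and the query $x$, the pair $(y,y')$ has law $M_X$. By Assumption~\ref{ass:smooth},
\begin{equation}\label{eq:renyi}
\int\Big(\frac{dM_t}{dM_{t'}}\Big)^2dM_{t'}\le e^{|A(t-t')|^2}.
\end{equation}
In particular, $M_t$ is continuous in total variation. Exchanging the two items maps $M_t$ to $M_{-t}$. So Lemma~\ref{lem:center} applies to the law $\Pi_t$ of $g(y)-g(y')$ under $M_t$.

Take the resulting $(t,\Sigma)$ and realize $X$ as $t+\Sigma^{1/2}Z$. For every $v\in\R^D$, Cauchy--Schwarz and \eqref{eq:renyi} give
\[
\frac1{(D+2)^2}\le M_t\{v^\top(g(y)-g(y'))\le0\}^2\le e^{|A\Sigma^{1/2}Z|^2}\,M_X\{v^\top(g(y)-g(y'))\le0\}.
\]
Apply this with $v=f(x)$ and take expectations. By \eqref{eq:dominate},
\[
\cR(s)\ge\frac1{2(D+2)^2}\,\E\exp\Big(-\sum_{k\le D}a_k^2Z_k^2\Big)=\frac1{2(D+2)^2}\prod_{k\le D}(1+2a_k^2)^{-1/2}.\qedhere
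\]
\end{proof}

\end{document}
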